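# Optimal Diversifying Sampling for Monotone Submodular Optimisation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular optimisation problem often has many good solutions, and a user may wish to see a broad selection of them. We determine how many high quality solutions an efficient algorithm can sample from when $B$ of $n$ elements are to be chosen. Diversifying greedy sampling with margin $m$, due to Neumann, Bossek and Neumann, samples from $\binom{n-B+m}{m}$ solutions. We first give a polynomial-time algorithm that keeps their stated approximation guarantee and, for $\ln^3 n\ll B\ll n$ and $B-m=\Omega(B)$, multiplies this number by $((e^2/2+o(1))\ln(n/B))^{B-m}$. We then prove that this is optimal for polynomially many function evaluations, including the constant $e^2/2$. Matching bounds on the entropy of large populations follow.

## Introduction

Coverage, influence and many other objectives have diminishing returns, and greedy algorithms approximate them well. An objective function seldom captures everything that matters to a decision maker, so it is useful to produce many different solutions, each with a quality guarantee. This raises the question of how much quality must be given up for a given amount of diversity.

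### Related work

The greedy algorithm has ratio $1-1/e$ for monotone submodular functions under a uniform constraint $|X|\le B$ (Nemhauser, Wolsey, and Fisher 1978). For functions with weak submodularity ratio $\gamma$, its ratio is $1-e^{-\gamma}$ (Das and Kempe 2011).

The work closest to ours is diversifying greedy sampling (DGS) by Neumann, Bossek, and Neumann (2020). DGS chooses $B-m$ elements greedily and $m$ at random. Their Theorems 1 and 2 show that, for an $\alpha_f$-submodular function, it samples from $\binom{n-B+m}{m}$ solutions of ratio at least
$$1-e^{-\alpha_f}(1-\alpha_f/B)^{-m}.$$
Here we have corrected a misplaced bracket. Their proof gives the slightly larger ratio $1-(1-\alpha_f/B)^{B-m}$. We work with $1-e^{-\alpha_f(1-m/B)}$, which lies between the two. All three differ by $O(1/B)$.

Do et al. (2023) gave a deterministic version of DGS, extended it to matroids, and analysed a second greedy algorithm that limits how often an element is used. They measure diversity by the sum of Hamming distances. Random greedy (Buchbinder et al. 2014) has ratio $1-1/e$ in expectation, but has at most $4^B$ outcomes on a linear function with distinct positive weights. Entropy has also been combined with submodular relaxations for probabilistic inference (Djolonga, Jegelka, and Krause 2018).

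We build on several known techniques. Independent draws are used for rounding weakly submodular objectives by Zhang et al. (2026). Our geometric weights are those of distorted greedy (Harshaw et al. 2019), and our update rule is online gradient ascent (Zinkevich 2003). Feldman, Naor, and Schwartz (2011) observed that including an element with probability $1-e^{-x}$ rather than $x$ saves budget. Filmus, Schwartz, and Smal (2025) used this to study the approximation ratio for constant $B/n$. Our hard instances use the hidden-set method of Nemhauser and Wolsey (1978) and Vondrák (2013), and are modelled on the instances for constant $B/n$.

### Our contribution

We present entropy-constrained sampling (ECS). Like DGS, it meets its quality guarantee with certainty and does not need to know the submodularity ratio. For $\ln^3 n\ll B\ll n$ and $B-m=\Omega(B)$, it has ratio $1-e^{-\alpha_f(1-m/B)}$ and spreads its output over
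$$\binom{n-B+m}{m}\cdot\Big(\big(\tfrac{e^2}{2}+o(1)\big)\ln\frac nB\Big)^{B-m}$$
solutions. The first factor is what DGS achieves. For constant $\alpha_f$, we show that no algorithm with polynomially many evaluations does better.

In particular, at the full ratio $1-e^{-\alpha_f}$, DGS returns one solution, while ECS samples from $\Omega(\ln(n/B))^B$. The factor $1-o(1)$ lost in Theorem 1 of Neumann, Bossek, and Neumann can therefore be removed, without sampling from fewer solutions, for all margins up to about $B\ln\ln(n/B)/\ln(n/B)$. This threshold is sharp.

ECS can also exploit instances with many good solutions. For any $N$, it samples from $N$ solutions, up to a lower-order factor, each worth at least $1-e^{-\alpha_f}$ times the $N$-th best value. All guarantees of ECS hold with the weak submodularity ratio $\gamma_f\ge\alpha_f$ in place of $\alpha_f$.

The next section defines the problem. We then analyse ECS, prove the matching limitation, and derive the consequences for entropy.

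## Problem Formulation

Let $|V|=n$ and $1\le B<n$. Let $f\colon 2^V\to\mathbb R_+$ be monotone, and write $f(v\mid X)=f(X\cup\{v\})-f(X)$. We access $f$ through a value oracle and assume exact real arithmetic.

The submodularity ratio $\alpha_f$ is the largest $\alpha\le1$ such that $f(v\mid X)\ge\alpha f(v\mid X')$ for all $X\subseteq X'$ and $v\notin X'$. The weak submodularity ratio $\gamma_f$ is the largest $\gamma\le1$ such that
$$\sum_{v\in Y}f(v\mid X)\ge\gamma\,\big(f(X\cup Y)-f(X)\big)\quad\text{for all }X,Y\subseteq V.\tag{1}$$
Telescoping gives $\gamma_f\ge\alpha_f$. For our algorithm we assume only that $\gamma_f\ge1/n$.

Since $f$ is monotone, we take a *solution* to be a set of exactly $B$ elements. Let $f_N$ be the $N$-th largest value of a solution, counted with multiplicity. Thus $f_1=f(OPT)$.

We compute a population $P=\{P_1,\dots,P_\mu\}$ by independent sampling. The *spread* of a random solution $X$ is
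$$\operatorname{spr}(X)=1\big/\max_A\Pr[X=A].$$
Spread $M$ implies at least $M$ possible outcomes and rules out concentration on a few of them. DGS has spread exactly $\binom{n-B+m}{m}$.

For an integer margin $0\le m<B$, put
$$s=B-m,\qquad t=s/B,\qquad k(w)=w(1-e^{-s/w}),\qquad \sigma=\sqrt B\,(\ln n)^{3/2}.$$
For an integer $w\in[B,n]$, let $M(w)$ count the solutions with at least $k(w)$ elements in a fixed set of size $w$:
$$M(w)=\sum_{i\ge k(w)}\binom wi\binom{n-w}{B-i},\qquad M^*=\min_{B\le w\le n}M(w).$$
Since $k(w)\le s$, we always have $M^*\ge\binom{n-B+m}{m}$.

The *asymptotic setting* means that $n/B\to\infty$, $B/\ln^3n\to\infty$, and $t$ is bounded away from $0$. This allows every margin $m=o(B)$, and it implies $\sigma=o(s)$. We write $L=\ln(n/B)$.

Finally, let $h(u)=-u\ln u-(1-u)\ln(1-u)$, and let $h(x)=\sum_v h(x_v)$ for $x\in[0,1]^V$. By subadditivity, a random set with inclusion probabilities $x$ has Shannon entropy at most $h(x)$.

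## Diverse Sets for Uniform Constraints

DGS spends $s$ positions on elements common to all solutions. We instead fill these positions by $s$ independent draws from a learned distribution. If the distribution is diffuse, the draws themselves are diverse. If it is concentrated, some draws coincide, which frees positions for random elements.

### Entropy-Constrained Sampling

If all singletons have value $0$, then $f\equiv0$ by (1), and the quality guarantee is trivial. Otherwise, scale $f$ so that $\max_v f(\{v\})=n^{-2}$. Put $N_0=\min\{N,\binom{n-1}{B-1}\}$, so that $N_0\ge N/n$. Then
$$f(X)\le1\ \text{ for }|X|\le B,\qquad f_{N_0}\ge n^{-2}.\tag{2}$$
The first bound follows from (1) and $B/\gamma_f\le n^2$. The second holds because $\binom{n-1}{B-1}$ solutions contain a best singleton.

The algorithm searches the convex set
$$K=\Big\{x\in[0,1]^V:\ \sum_vx_v=B,\ \ h(x)\ge\ln N_0\Big\}.$$
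The vector $\bar x=(B/n,\dots,B/n)$ lies in $K$, since $h(\bar x)\ge\ln\binom nB\ge\ln N_0+1/n$. We use the parameters
$$\varepsilon=\frac1{33n^6},\quad \eta=\frac{\varepsilon}{2n},\quad T=\frac{n^3}{\varepsilon^2},\quad \Lambda=\ln(3n^2),\quad d=8\sqrt{B\ln n}+20\ln n.$$

**Algorithm 1: Complete$(R,x)$**, for $|R|\le B$ and $x\in K$.

1. Set $r_v=1-e^{-tx_v}$. Choose $\beta\in(0,B/n]$ such that $y_v=\max\{r_v,\beta\}$ satisfies $\sum_vy_v=B$.
2. Obtain $Y$ from $R$ by adding each $v$ independently with probability $(y_v-r_v)/(1-r_v)$.
3. Set $\ell_v=\ln\frac{y_v}{1-y_v}$. Call $Y$ *typical* if $\big||Y|-B\big|\le d$ and $\sum_v(\mathbf 1_Y(v)-y_v)\ell_v\le d\Lambda$.
4. Add elements to $Y$, or remove elements of $Y\setminus R$, until the size is $B$. Return the resulting set $X$.

The number $\beta$ exists by continuity, because $\sum_v r_v<B$. Moreover,
$$n\beta\ge\sum_v(x_v-r_v)\ge\sum_v(x_v-1+e^{-x_v})\ge\frac13\sum_vx_v^2\ge\frac1{3n}.$$
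Together with $y_v\le\max\{1-1/e,B/n\}$, this gives
$$\ln(1/\beta)\le\Lambda,\qquad|\ell_v|\le\Lambda.\tag{3}$$

**Algorithm 2: Entropy-Constrained Sampling (ECS)**, run independently for each $P_i$.

Input: $V$, $f$, budget $B$, margin $m$, and an integer $1\le N\le\binom nB$.

1. Perform at most $n$ *trials* of the following form.
   - For each $a\in\{\varepsilon,2\varepsilon,\dots,1\}$, set $x=\bar x$ and $\omega_j=(1-a/B)^{s-j}$ for $0\le j\le s$, and perform $T$ *rounds*:
     1. Draw $u_1,\dots,u_s$ independently from the distribution $x/B$. Let $R_j=\{u_1,\dots,u_j\}$ and $R_0=\emptyset$.
     2. Record the candidate Complete$(R_s,x)$.
     3. Set $g_v=\frac1B\sum_{j=1}^s\omega_jf(v\mid R_{j-1})$ and $Z=\langle g,x\rangle-\sum_{j=1}^s\omega_jf(u_j\mid R_{j-1})$.
     4. Replace $x$ by a point of $K$ within distance $\eta^2/3$ of the Euclidean projection of $x+\eta g$ onto $K$.
   - The trial *succeeds* if all its sets $Y$ are typical and, for each $a$, the $T$ values of $Z$ sum to at most $\varepsilon T$. In that case, return its best candidate.
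2. If no trial succeeds, return a solution of DGS with margin $m$.

Within its hyperplane, $K$ contains a ball of radius $n^{-O(1)}$ around $\bar x$. The ellipsoid method therefore computes the approximate projections in polynomial time, and ECS runs in time polynomial in $n$.

We begin with the quality of the solutions.

**Theorem 1.** *Let $f$ be monotone with $\gamma_f\ge1/n$. Every solution computed by ECS satisfies*
$$f(P_i)\ge\big(1-e^{-\gamma_f(1-m/B)}\big)\,f_N.$$
*In particular, for $N=1$ and $m=0$, we have $f(P_i)\ge(1-e^{-\alpha_f})f(OPT)$.*

*Proof.* Write $\gamma=\gamma_f$ and $\tau=f_{N_0}\ge f_N$. By (1), each greedy step multiplies the gap to $f(OPT)$ by at most $1-\gamma/B$. This proves the claim when step 2 is reached.

Now consider a successful trial, and fix a grid value $a\in[\gamma-\varepsilon,\gamma]$. Let $x^*$ be the average of the indicator vectors of the $N_0$ best solutions. Subadditivity of entropy gives $x^*\in K$. Averaging (1) over these solutions and using monotonicity, we obtain
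$$\sum_vx_v^*f(v\mid R)\ge a\,(\tau-f(R))\quad\text{for all }R.\tag{4}$$

In a round with parameter $a$, let $\Delta_j=\tau-f(R_j)$. Then
$$\omega_j\Delta_j-\omega_{j-1}\Delta_{j-1}=\omega_j\Big(\frac aB\Delta_{j-1}-f(u_j\mid R_{j-1})\Big).$$
Summing over $j$ and applying (4) gives $\Delta_s-\omega_0\Delta_0\le\langle g,x^*-x\rangle+Z$. Since $\Delta_0\le\tau$,
$$f(R_s)\ge(1-\omega_0)\tau-\langle g,x^*-x\rangle-Z.\tag{5}$$

By (2), we have $g\in[0,1]^V$. Exact projection does not increase the distance to $x^*$, and the projection error adds at most $\eta^2n$ to the squared distance. The next iterate $x'$ thus satisfies
$$\|x'-x^*\|^2\le\|x-x^*\|^2-2\eta\langle g,x^*-x\rangle+2\eta^2n.$$
Hence the average of $\langle g,x^*-x\rangle$ over the $T$ rounds is at most $n/(2\eta T)+\eta n\le\varepsilon$. The average of $Z$ is at most $\varepsilon$ because the trial succeeded. By (5), some round has
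$$f(R_s)\ge(1-\omega_0)\tau-2\varepsilon.$$

Using $1-u\le e^{-u-u^2/2}$ on $[0,1]$ and $\gamma^2s/B^2\ge n^{-4}$, we get
$$\omega_0\le(1-\gamma/B)^s+\varepsilon\le e^{-\gamma t}e^{-1/(2n^4)}+\varepsilon\le e^{-\gamma t}-\frac1{11n^4}+\varepsilon.$$
As $n^{-2}\le\tau\le1$, that round satisfies
$$f(R_s)\ge(1-e^{-\gamma t})\tau+\frac1{11n^6}-3\varepsilon=(1-e^{-\gamma t})\tau.$$
Its candidate contains $R_s$, and ECS returns the best candidate. ∎

We next bound the number of solutions from which ECS samples.

**Theorem 2.** *Each solution computed by ECS satisfies*
$$\operatorname{spr}(P_i)\ge e^{-O(\sigma)}\cdot\max\Big\{M^*,\ N^{1-m/B}\binom nB^{m/B}\Big\},$$
*where the implied constant is absolute.*

*Proof.* Let $U$ denote the maximum in the statement. We first show that, for every $x\in K$, the vector $y$ of Algorithm 1 satisfies
$$h(y)\ge\ln U-\Lambda.\tag{6}$$
Let
$$\mathrm{KL}(u)=u\ln\frac u\beta+(1-u)\ln\frac{1-u}{1-\beta},\qquad \Gamma=-B\ln\beta-(n-B)\ln(1-\beta).$$
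Every $y'\in[0,1]^V$ with coordinate sum $B$ satisfies
$$h(y')=\Gamma-\sum_v\mathrm{KL}(y'_v).\tag{7}$$

*The bound involving $N$.* The coordinate $y_v$ minimises $\mathrm{KL}$ on $[r_v,1]$. The vector $y'=tx+(1-t)\bar x$ has sum $B$ and satisfies $y'\ge r$. By (7) and concavity,
$$h(y)\ge h(y')\ge t\ln N_0+(1-t)\ln\binom nB.$$
Since $N_0\ge N/n$, this proves (6) for the second term of the maximum.

*The bound involving $M^*$.* For $z\ge0$, define $\psi(z)=\mathrm{KL}(\max\{1-e^{-z},\beta\})$. Then $h(y)=\Gamma-\sum_v\psi(tx_v)$.

The function $\psi$ is continuously differentiable, nondecreasing, and at most $\Lambda$ by (3). It vanishes while $u=1-e^{-z}\le\beta$. For $u>\beta$,
$$\psi''(z)=e^{-z}\Big(\frac1u-\ln\frac{u(1-\beta)}{(1-u)\beta}\Big).$$
The bracket decreases from $1/\beta$ to $-\infty$. So there is a $z_1>0$ such that $\psi$ is convex on $[0,z_1]$ and concave on $[z_1,\infty)$.

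Let $z^*$ be the largest maximiser of $\psi(z)/z$ on $(0,t]$. Define $\hat\psi(z)=z\psi(z^*)/z^*$ on $[0,z^*]$ and $\hat\psi(z)=\psi(z)$ on $[z^*,t]$. Then $\hat\psi\ge\psi$.

The function $\hat\psi$ is concave. This is clear if $z^*=t$. Otherwise $\psi'(z^*)=\psi(z^*)/z^*$, and $z^*\ge z_1$ because $\psi(z)/z$ is nondecreasing on $(0,z_1]$.

The numbers $tx_v$ lie in $[0,t]$ and sum to $s$. Jensen's inequality gives
$$\sum_v\psi(tx_v)\le n\hat\psi(s/n)=\tilde w\,\psi(s/\tilde w),\qquad\tilde w=\min\{n,s/z^*\}\in[B,n].$$
For $w=\lfloor\tilde w\rfloor$, the right side is at most $w\psi(s/w)+\Lambda$.

Now consider a random set that contains each element independently with probability $\beta$. It equals any given solution with probability $e^{-\Gamma}$. The Chernoff bound in relative-entropy form yields
$$M(w)\,e^{-\Gamma}\le\Pr[\mathrm{Bin}(w,\beta)\ge k(w)]\le e^{-w\psi(s/w)}.$$
Thus $\ln M^*\le\Gamma-w\psi(s/w)\le h(y)+\Lambda$, which completes the proof of (6).

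*One round.* Condition on the history before a round, which fixes $x$. Let $\pi_y$ be the product distribution on sets with inclusion probabilities $y$.

Suppose that the number of draws were Poisson with mean $s$. Each $v$ would then appear independently with probability $r_v$, so $Y$ would have distribution $\pi_y$. This Poisson variable equals $s$ with probability at least $1/(e\sqrt s)$. In the actual round we therefore have
$$\Pr[Y=A]\le e\sqrt s\;\pi_y(A)\quad\text{for all }A\subseteq V.\tag{8}$$

By Bernstein's inequality, a sum of independent centred variables in $[-1,1]$ with total variance at most $B$ exceeds $d$ with probability at most $\exp(-d^2/(2B+2d/3))\le n^{-30}$. By (3) and (8), the set $Y$ is atypical with probability at most $3e\sqrt n\,n^{-30}$.

Every typical set $A$ satisfies
$$\ln\pi_y(A)=-h(y)+\sum_v(\mathbf 1_A(v)-y_v)\ell_v\le-\ln U+(d+1)\Lambda.$$
A typical $Y$ differs from its candidate in at most $d$ elements. Hence the probability that $Y$ is typical and produces a prescribed candidate is at most
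$$(n+1)^d\,e\sqrt s\;e^{(d+1)\Lambda}/U=e^{O(d\ln n)}/U.\tag{9}$$

*The output.* For each $a$, the values $Z$ are martingale differences with $|Z|\le n$. By Azuma's inequality, their sum exceeds $\varepsilon T$ with probability at most $\exp(-\varepsilon^2T/(2n^2))=e^{-n/2}$.

A trial has $T/\varepsilon=O(n^{21})$ rounds, so it succeeds with probability at least $1/2$ for large $n$. Bounded $n$ is covered by the implied constant. Step 2 is therefore reached with probability at most $2^{-n}\le1/U$.

In every other case, the output is the candidate of a typical $Y$. Summing (9) over all rounds gives $\operatorname{spr}(P_i)\ge Ue^{-O(d\ln n)}$. If $B\ge\ln n$, then $d\ln n=O(\sigma)$. If $B<\ln n$, then $\ln U\le B\ln n\le\sigma$, and the claim is trivial. ∎

To compare Theorem 2 with DGS, we evaluate $M^*$.

**Theorem 3.** *In the asymptotic setting,*
$$M^*=\binom{n-B+m}{m}\Big(\big(\tfrac{e^2}2+o(1)\big)\ln\frac nB\Big)^{B-m},$$
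*and every minimiser of $M(w)$ satisfies $w=(1+o(1))\,sL/2$.*

*Proof.* Let $\lambda(a,b)=b\ln(ea/b)$, with $\lambda(a,0)=0$. We use the standard estimate
$$\lambda(a,b)-b^2/a-\ln(a+1)\le\ln\binom ab\le\lambda(a,b).$$
In particular, $\ln\binom{n-B+m}{m}=\lambda(n,m)+o(s)$.

Put $w_1=\lceil sL^2\rceil=o(n)$. For $w\ge w_1$, we have $M(w)\ge\binom{w_1}{s}\binom{n-w_1}{m}$, because $k(w)\le s$. Hence
$$\ln M(w)\ge\lambda(n,m)+2s\ln L-o(s).\tag{10}$$

For $B\le w\le w_1$, write $z=s/w$ and $k=k(w)=(1-\theta)s$. Then $z/3\le z/2-z^2/6\le\theta\le z/2$. We have
$$\binom w{\lceil k\rceil}\binom{n-w}{B-\lceil k\rceil}\le M(w)\le\binom w{\lceil k\rceil}\binom n{B-\lceil k\rceil}.$$
Consequently, uniformly in $w$,
$$\ln M(w)=\lambda(w,k)+\lambda(n,B-k)+O(sz)+o(s).\tag{11}$$

The first term is $s\ln(e/z)+O(sz\ln(e/z))$. For the second,
$$\lambda(n,B-k)-\lambda(n,m)=\int_m^{m+\theta s}\ln\frac nu\,du,$$
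which lies between $\theta sL$ and $\lambda(n,\theta s)=\theta sL+O(sz\ln(e/z))$. Therefore
$$\frac{\ln M(w)-\lambda(n,m)}{s}=\ln\frac ez+\theta L+O\Big(z\ln\frac ez\Big)+o(1).$$

If $z\ge L^{-2/3}$, the right side is at least $L^{1/3}/3-O(1)$. If $z<L^{-2/3}$, put $u=zL/2$. Then $\theta L=u+o(1)$, and the right side equals
$$\ln(e^2L/2)+(u-1-\ln u)+o(1).$$
The bracket is nonnegative and tends to $0$ exactly when $u\to1$. Comparing these cases with (10) proves both claims. ∎

## Limitations of Efficient Sampling

We now show that $M^*$ is the correct bound. The construction hides a very good solution inside a set $W$ of size $w$ and makes all elements outside $W$ worthless.

**Theorem 4.** *Let $0<\alpha\le1$, and let $W\subseteq V$ have size $w\ge2B/\alpha$. Consider a randomised algorithm that evaluates at most $Q\ge2$ sets, including those it returns. Suppose that $d_Q=\sqrt{B\ln Q}\le B/2$. Then there is a monotone $f$ with $\alpha_f\ge\alpha$ for which the following holds with probability at least $1-1/Q$. Every returned solution $X$ with $f(X)\ge(1-e^{-\alpha t})f(OPT)$ satisfies*
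$$|X\cap W|\ge k(w)-2d_Q.\tag{12}$$
*At most $M(w)\,n^{2\lceil2d_Q\rceil}$ solutions satisfy (12).*

*Proof.* Let $\kappa=\alpha w/B\ge2$, and let $S\subseteq W$ have size $B$. For $(\xi,\zeta)\in[0,B]\times[0,w-B]$, put
$$p=\frac{\xi+d_Q}B,\qquad r=\frac{\zeta-d_Q}{w-B},\qquad q=\frac{\xi+\zeta}w.$$
Then $q$ is a convex combination of $p$ and $r$ with positive weights. Define the continuous function
$$D(\xi,\zeta)=\begin{cases}p\,r^{\kappa-1}&\text{if }p\le r,\\ q^\kappa&\text{if }p\ge r,\end{cases}$$
and let
$$f_S(X)=1-D\big(|S\setminus X|,\ |W\setminus(S\cup X)|\big).$$

*The submodularity ratio.* The functions
$$G_1=\frac1B\max\{r,q\}^{\kappa-1},\qquad G_2=\frac\alpha B\min\{p,q\}\max\{r,q\}^{\kappa-2}$$
are nonnegative and nondecreasing in both $\xi$ and $\zeta$. Differentiation gives
$$(\partial_\xi D,\partial_\zeta D)=\begin{cases}\big(G_1,\ \frac{\kappa-1}{\kappa-\alpha}G_2\big)&\text{if }p<r,\\ (\alpha G_1,\ G_2)&\text{if }p>r.\end{cases}$$
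Since $\alpha\le\frac1{2-\alpha}\le\frac{\kappa-1}{\kappa-\alpha}\le1$, the $i$-th partial derivative lies between $\alpha G_i$ and $G_i$.

The marginal gain of an element of $W\setminus X$ is the integral of one partial derivative over a unit segment. Enlarging $X$ moves this segment to smaller coordinates. Hence $f_S(v\mid X)\ge\alpha f_S(v\mid X')\ge0$ for $X\subseteq X'$ and $v\notin X'$. Also $f_S(\emptyset)=0$. So $f_S$ is nonnegative and monotone, and its submodularity ratio is at least $\alpha$.

At $X=S$, we have $p=d_Q/B\le1/2\le r\le1$. Thus $f_S(OPT)\ge1-d_Q/B$.

*Hiding $S$.* Choose $S$ uniformly at random, and let $f^\circ(X)=1-(|W\setminus X|/w)^\kappa$. A fixed set $X$ can have $f_S(X)\ne f^\circ(X)$ only if $p<q$, that is, only if $|S\setminus X|<Bq-d_Q$.

The variable $|S\setminus X|$ is hypergeometric with $B$ draws and mean $Bq$. By Hoeffding's inequality, this event has probability at most $e^{-2d_Q^2/B}=Q^{-2}$.

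Fix the random choices of the algorithm and run it on $f^\circ$. With probability at least $1-1/Q$ over $S$, the two functions agree on all evaluated sets, and the run on $f_S$ is then identical. By averaging, there is a fixed $S$ for which this happens with probability at least $1-1/Q$ over the choices of the algorithm. Take $f=f_S$.

*The returned solutions.* In that event, a returned solution of the required quality has
$$1-q^\kappa\ge(1-e^{-\alpha t})(1-d_Q/B).$$
Since $e^{\alpha t}-1\le2\alpha t$, we obtain
$$q^\kappa\le e^{-\alpha t}(1+2\alpha t\,d_Q/B)\le e^{-\alpha t(1-2d_Q/B)}.$$
Hence $q\le e^{-(s-2td_Q)/w}$. As $e^{-u}$ is $1$-Lipschitz for $u\ge0$, it follows that $|X\cap W|=w(1-q)\ge k(w)-2d_Q$.

Finally, at most $\lceil2d_Q\rceil$ swaps turn a solution satisfying (12) into one counted by $M(w)$. At most $n^{2j}$ solutions lie within $j$ swaps of a given solution, which proves the last claim. ∎

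Combining the bounds gives our main result.

**Theorem 5.** *Fix $\alpha\in(0,1]$ and assume the asymptotic setting. Consider algorithms that use polynomially many evaluations and that, for every monotone $f$ with $\alpha_f\ge\alpha$, return a $(1-e^{-\alpha(1-m/B)})$-approximation with probability at least $2/3$. The largest spread that such an algorithm can guarantee on all these functions is*
$$M^*e^{\pm O(\sigma)}=\binom{n-B+m}{m}\Big(\big(\tfrac{e^2}2+o(1)\big)\ln\frac nB\Big)^{B-m}.$$
*ECS attains this spread in polynomial time and always meets the approximation ratio.*

*Proof.* Theorems 1 and 2 with $N=1$ give the claims about ECS. By Theorem 3, a minimiser $w$ eventually satisfies $w\ge2B/\alpha$. For polynomial $Q$, we have $d_Q\ln n=O(\sigma)$ and $d_Q=o(B)$, so Theorem 4 applies.

On the resulting instance, the output lies in a fixed family of at most $M^*e^{O(\sigma)}$ solutions with probability at least $2/3-1/Q\ge1/6$. Its spread is at most six times the size of this family. The displayed equality follows from Theorem 3 and $\sigma=o(s)$. ∎

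At $m=0$, the logarithm of the optimal spread is $(1+o(1))B\ln L$. For constant $c>0$, DGS with margin $\lfloor cB\ln L/L\rfloor$ has log-spread $(c+o(1))B\ln L$. Its spread can thus be guaranteed at the full ratio $1-e^{-\alpha}$ if $c<1$, and cannot if $c>1$. This is the threshold stated in the introduction.

## Entropy-Based Diversity

Let $p(v)$ be the fraction of solutions in $P$ that contain $v$. The entropy of the population, in natural units, is
$$H(P)=-\sum_vp(v)\ln p(v).$$
Neumann, Bossek, and Neumann (2020, Theorem 5) show that every population of DGS has $H(P)\le m\ln\frac{n-B+m}m$, where the right side is read as $0$ for $m=0$. For large populations, we determine how much can be added to this value.

**Theorem 6.** *Fix $\alpha\in(0,1]$, assume the asymptotic setting, and let*
$$H^*=m\ln\frac{n-B+m}{m}+(B-m)\ln\Big(\frac e2\ln\frac nB\Big).$$
*If $\mu B/n\to\infty$, the population of ECS satisfies $\mathbb E[H(P)]\ge H^*-o(B)$.*

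*Conversely, let an algorithm evaluate at most $Q$ sets, including those it returns, where $n\le Q\le n^{O(1)}$. There is a monotone $f$ with $\alpha_f\ge\alpha$ such that, with probability at least $1-1/Q$, either some returned solution has value below $(1-e^{-\alpha t})f(OPT)$, or $H(P)\le H^*+o(B)$.*

*Proof.* Theorem 3 gives $H^*=\ln M^*-B+o(B)$.

For ECS, let $b_v=\Pr[v\in P_1]$. If $b_v>0$, symmetry and Jensen's inequality give
$$\mathbb E[-p(v)\ln p(v)]=b_v\,\mathbb E[-\ln p(v)\mid v\in P_1]\ge-b_v\ln(b_v+1/\mu)\ge-b_v\ln b_v-1/\mu.$$
We have $-u\ln u\ge h(u)-u$ on $[0,1]$. Moreover, $h(b)$ is at least the Shannon entropy of $P_1$, which is at least $\ln\operatorname{spr}(P_1)$. By Theorem 2,
$$\mathbb E[H(P)]\ge\ln\operatorname{spr}(P_1)-B-n/\mu\ge H^*-o(B).$$

For the converse, apply Theorem 4 with a minimiser $w$, and write $k=k(w)$. If all solutions satisfy (12), then $u=\sum_{v\in W}p(v)\ge k-2d_Q=\Omega(B)$. Applying concavity separately on $W$ and $V\setminus W$ gives
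$$H(P)\le\lambda(w,u)+\lambda(n,B-u)-B.$$
The derivative of the right side in $u$ is $\ln\frac{w(B-u)}{nu}$. It is negative in this range because $w=o(n)$. Using (11) with $z=o(1)$, we conclude that
$$H(P)\le\lambda(w,k)+\lambda(n,B-k)-B+O(d_Q\ln n)=\ln M^*-B+o(B).\qquad∎$$

## Conclusions

We have determined the asymptotic trade-off between approximation quality and the number of solutions that can be sampled efficiently under a uniform constraint. Each position that DGS fixes greedily can contribute a factor of $(e^2/2+o(1))\ln(n/B)$ to this number, and in the worst case no more.

The result is theoretical: the running time of ECS is a polynomial of high degree, and we report no experiments. Theorems 1 and 2 hold for all $B<n$, but the strict gain over DGS and its optimality are proved only in the asymptotic setting. We leave open the exact trade-off for $B=O(\ln^3n)$, for $B=\Theta(n)$, and for knapsack constraints.
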